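\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\Finh}{\mathcal{F}_{\mathrm{inh}}}
\newcommand{\Fhom}{\mathcal{F}_{\mathrm{hom}}}
\newcommand{\Erel}{\mathcal{E}_{\mathrm{rel}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

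\title{Computational limits for learning It\^o maps: sharp exponents from kernel ridge regression and learning with errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic task for kernel methods on path space is to learn the map from a Brownian path to an observable $g(Z_1)$ of the solution of an It\^o equation. We ask how well this can be done efficiently from $N$ samples with bounded responses, when $g$ and the coefficients are unknown, bounded and of H\"older smoothness $s>2$. Without computational constraints, the excess risk decays polynomially in $N$. For time-dependent coefficients of parabolic smoothness $s$, we construct kernels for which ridge regression runs in polynomial time and has excess risk $O((\log N)^{-\gamma'})$, for any given $\gamma'<s(s+1)$. We then show that no exponent above $s(s+1)$ can be achieved efficiently. This lower bound is unconditional for statistical query algorithms. It holds for all polynomial-time algorithms if learning with errors is near-exponentially hard. For time-independent coefficients, and estimators that obey an oracle inequality under misspecification, the same statements hold with the exponent $s(1+2s/D)$, where $D\in\{1,3/2,2\}$ depends on the dimensions of noise and state.
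\end{abstract}

\tableofcontents

\section{Introduction}

The solution of a stochastic differential equation
\begin{equation}\label{eq:sde}
 \dd Z_t=V_0(t,Z_t)\,\dd t+\sum_{i=1}^d V_i(t,Z_t)\,\dd W^i_t,\qquad Z_0=0\in\R^{d'},
\end{equation}
is a function of its driving path $W$. Such functions, known as It\^o maps, are the model case for regression on path space. Their Taylor expansions are linear in the iterated integrals of $(t,W_t)$, which is a main reason for using path signatures as features and the signature kernel \cite{KO19} as a kernel.

Bayer and Kellermann \cite{BK26} ask how much data signature kernel ridge regression needs. Under moment assumptions that cover Brownian inputs, they bound its excess risk by $CN^{-1/2}$ when the regression function lies in the reproducing kernel Hilbert space (RKHS). For other targets they give conditions for consistency, without a rate. Their first experiment learns the terminal value of a nonlinear equation of the form \eqref{eq:sde}, and such targets need not lie in the RKHS.

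Other statistical results also concern particular signature methods. Regression on truncated signatures is analyzed in \cite{Fer22,BFJG23}, and local regression in \cite{BGP25}. Near-parametric rates for targets in a ball of signature coefficients are given in \cite{Xod26}. For smooth integral functionals of diffusions, \cite{HSSWZ26} find the sharp truncation error. It is polynomial in the truncation level, hence logarithmic in the number of features.

These results leave open whether logarithmic rates are a weakness of signatures or a property of the problem. An It\^o map is determined by finitely many functions of finitely many variables, and a search over these functions has a polynomial rate (Theorem~\ref{thm:unrestricted}). One could therefore hope that a better kernel, or an algorithm that trains the vector fields, achieves a polynomial rate at polynomial cost.

In this work we show that this is impossible in the worst case, in two standard models of efficient computation, and that ridge regression with a suitable kernel has the best possible exponent. We observe $N$ independent copies of $(W,Y)$, where $Y$ is bounded and $\E[Y\mid W]=g(Z_1)$. The coefficients $V_i$ and the read-out $g$ are unknown and lie in a H\"older ball of order $s>2$. In this introduction, an estimator is called \emph{efficient} in either of two cases:
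\begin{itemize}
\item it uses polynomially many statistical queries of inverse polynomial tolerance, in which case our results are unconditional;
\item it runs in polynomial time, in which case our lower bounds assume that learning with errors (LWE) is near-exponentially hard (Assumption~\ref{ass:lwe}).
\end{itemize}

\paragraph{Time-inhomogeneous equations.}
Let the coefficients have smoothness $s$ in space and $s/2$ in time. In all dimensions $d,d'\geq1$, the supremum of the exponents $\gamma'$ for which an efficient estimator has excess risk $O((\log N)^{-\gamma'})$ is
\[
 \gamma=s(s+1).
\]
Every smaller exponent is attained by kernel ridge regression. See Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\paragraph{Time-homogeneous equations.}
Now let the coefficients be independent of time. Among efficient estimators that obey an oracle inequality under misspecification, the critical exponent is
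\[
 \gamma=\begin{cases}
 s(2s+1), & d'=1,\\
 s(4s/3+1), & d=1,\ d'\geq2,\\
 s(s+1), & d,d'\geq 2.
 \end{cases}
\]
Again, kernel ridge regression attains every smaller exponent. Without the oracle requirement we still prove a logarithmic lower bound for $d'\ge2$, but its exponent does not match.

\paragraph{The signature kernel.}
If the regularization parameter is at least a fixed negative power of $N$, as in \cite{BK26}, the standard signature kernel has exponent at most $s$ on these classes (Proposition~\ref{prop:sig}). So a change of kernel improves the exponent at least by the factor $s+1$.

\medskip
All these values of $\gamma$ have the form $s(1+2s/D)$, where $D$ plays the role of the dimension of a trajectory. A trajectory meets up to about $\delta^{-D}$ cells of size $\delta$, and then spends time $\delta^D$ in each. Changing the diffusion coefficient by $\delta^s$ in one cell moves the endpoint by $\eta=\delta^{s+D/2}$. A read-out of smoothness $s$ can oscillate on the scale $\eta$ with amplitude $\eta^s$. Thus an equation can hide $\delta^{-D}$ bits in a signal of size $\eta^s$, while an efficient method can search over about $\log N$ bits.

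The use of cryptography to exclude learning algorithms goes back at least to Kearns and Valiant \cite{KV94}, who treat finite automata. The closest lower bound to ours is that of Song, Zadik and Bruna \cite{SZB21} for periodic functions of a linear form of a Gaussian vector, based on continuous LWE \cite{BRST21}. Our reduction for time-inhomogeneous equations adapts their construction, together with the passage from LWE to Gaussian inputs in \cite{GVV22}. The main new ingredients are an algorithm that matches this bound on the whole nonlinear class, and a reduction for time-homogeneous equations that writes an LWE sample into small excursions of a Brownian path. A related optimality statement, for polynomial regression in agnostic learning under high-dimensional Gaussian measures, is proved in \cite{DKPZ21}.

\section{It\^o maps and efficient estimators}

We define the target classes in Section~\ref{sec:classes}, the notions of rate in Section~\ref{sec:rates}, and the models of computation in Section~\ref{sec:models}.

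\subsection{It\^o maps}\label{sec:classes}

Fix $d,d'\geq1$, $s>2$ and $L\geq2$. Let $W$ be a standard $d$-dimensional Brownian motion on $[0,1]$. For a path $x$ we write $\hat x_t=(t,x_t)$ and $x_{t,t'}=x_{t'}-x_t$. With $V=(V_0,\dots,V_d)$, the It\^o equation \eqref{eq:sde} reads $\dd Z=V(t,Z)\,\dd\widehat W$. The $L^p$-norm of a random variable is denoted by $\|\cdot\|_p$.

The monomial $t^jz^\alpha$ has \emph{parabolic degree} $2j+|\alpha|$. We call $\varphi:[0,1]\times\R^{d'}\to\R$ \emph{$(s,L)$-smooth} if two conditions hold. First, its derivatives $\partial_t^j\partial_z^\alpha\varphi$ with $2j+|\alpha|<s$ are continuous and bounded by $L$. Second, its Taylor polynomial of parabolic degree less than $s$ at any $(t,z)$ differs from $\varphi$ at any $(t',z')$ by at most
\[
 L\big(|t-t'|^{1/2}+|z-z'|\big)^s .
\]
For functions of $z$ alone, this describes a usual H\"older ball of order $s$.

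\begin{definition}
The class $\Finh$ consists of all maps $W\mapsto g(Z_1)$, where $Z$ solves \eqref{eq:sde} and $g:\R^{d'}\to\R$ and all entries of $V$ are $(s,L)$-smooth. The subclass $\Fhom$ is obtained by requiring that $V$ does not depend on $t$.
\end{definition}

Throughout, $\mcf$ is one of these two classes. We set
\begin{equation}\label{eq:gamma}
 D=\begin{cases}
 1, & \mcf=\Fhom,\ d'=1,\\
 3/2, & \mcf=\Fhom,\ d=1,\ d'\geq2,\\
 2, & \text{otherwise},
 \end{cases}
 \qquad\qquad
 \gamma=s\Big(1+\frac{2s}{D}\Big).
\end{equation}

\subsection{Kernel ridge regression and rates}\label{sec:rates}

A law $\nu$ of a pair $(W,Y)$ is \emph{admissible} if $W$ is a Brownian motion and $|Y|\leq L$. Its regression function is $f^*(W)=\E[Y\mid W]$, and the excess risk of $f$ is $\Erel[f]=\|f-f^*\|_2^2$. Given independent samples $(W^{(i)},Y_i)_{i\le N}$ from $\nu$ and a kernel with RKHS $\mch$, kernel ridge regression returns
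\begin{equation}\label{eq:krr}
 f_N^\lambda=\argmin_{f\in\mch}\ \frac1N\sum_{i=1}^N\big(Y_i-f(W^{(i)})\big)^2+\lambda\|f\|_\mch^2 .
\end{equation}

\begin{definition}
An estimator $\hat f_N$ has \emph{oracle rate} $r_N$ on $\mcf$ if there are $C,N_0$ such that
\begin{equation}\label{eq:oracle}
 \E\,\Erel[\hat f_N]\leq C\Big(\inf_{f\in\mcf}\Erel[f]+r_N\Big)
\end{equation}
for all $N\geq N_0$ and all admissible $\nu$. It has \emph{rate} $r_N$ on $\mcf$ if this holds for all admissible $\nu$ with $f^*\in\mcf$.
\end{definition}

In particular, every oracle rate is a rate.

\subsection{Models of computation}\label{sec:models}

A \emph{polynomial-time estimator} is a randomized classical algorithm that evaluates $\hat f_N$ at a new path in time $N^{O(1)}$, training included. It may read each path at dyadic times of its choice. As is usual for reductions involving Gaussian variables \cite{Reg09,BRST21}, we describe algorithms in terms of real numbers and suppress their rounding to polynomially many digits.

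A \emph{statistical query estimator} \cite{Kea98} has no bound on its running time, but sees $\nu$ only through averages. For a fixed $A>0$, it adaptively chooses at most $N^A$ measurable functions $\varphi$ with values in $[-1,1]$. For each of them it receives $\E_\nu\varphi(W,Y)$ up to an error of at most $N^{-A}$. Its risk bound must hold however these errors are chosen. This model covers gradient descent on a neural differential equation with polynomially many parameters and steps, provided the gradients are polynomially bounded and their means are known only to this accuracy.

For $n\geq2$, let $q$ be the smallest prime above $n^3$, and let $\G=q^{-1}\Z/\Z$. For $\theta\in\{0,1\}^n$, let $\mathsf L_\theta$ be the law of $(a,b)$, where $a$ is uniform on $\G^n$ and
\[
 b=\langle\theta,a\rangle+\text{independent }\mathcal N(0,n^{-2})\text{ noise}\pmod 1 .
\]
Let $\mathsf U$ be the uniform law on $\G^n\times\R/\Z$. An algorithm with access to independent samples \emph{solves LWE} if, for all large $n$, it accepts with probability at least $2/3$ under every $\mathsf L_\theta$ and with probability at most $1/3$ under $\mathsf U$.

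\begin{assumption}\label{ass:lwe}
There is no $c>0$ for which a randomized classical algorithm solves LWE in time $\exp(n^{1-c})$.
\end{assumption}

\begin{remark}
This is LWE with a binary secret and polynomial modulus. Worst-case lattice problems in dimension of order $n/\log n$ reduce to problems of this type, by a quantum reduction \cite{Reg09} followed by a classical one \cite{BLPRS13}. The fastest algorithms known to us take time $\exp(\Theta(n/\log\log n))$, see \cite{KF15}.
\end{remark}

\section{Theoretical guarantees and computational limits}

This section contains the statements of our results. All proofs are in Appendix~\ref{app}.

\subsection{A kernel for It\^o maps and its approximation error}\label{sec:kernel}

Fix $\kappa\in(0,1/4)$, an integer $m\geq(s^2+s+2)/\kappa$, and $Q=(m+2)^{m+1}$. For a small power $\delta$ of $1/4$, set
\[
 h=\delta^D,\quad H=\delta^{2D-2},\quad \eta=\delta^{s+D/2},\quad K=\delta^\kappa/\eta,\quad \Delta=\delta^{2\lceil s+1+\kappa m\rceil}.
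\]
Divide $[0,1]$ into \emph{long blocks} of length $H$, and divide these into \emph{short blocks} of length $h$. The two coincide if $D=2$. Multiples of $\Delta$ are called \emph{grid times}. Let $\Lambda=\eta\Z^{d'}\cap[-1/\delta,1/\delta]^{d'}$, and let $[z]$ be the point of $\Lambda$ nearest to $z$. Ties are always broken by a fixed rule.

A \emph{template} is a coarse description of a vector field near a set of points. It consists of a nonempty set $\Gamma\subset\Lambda$ with at most $3\delta^{D-2-\kappa}$ elements, and of one $\R^{d'\times(d+1)}$-valued polynomial in $(t,z-y)$ for each $y\in\Gamma$. These polynomials have parabolic degree less than $s$ and coefficients in $\eta\Z\cap[-L,L]$. We identify the template with the function $P(t,z)$ obtained by evaluating the polynomial of the point of $\Gamma$ nearest to $z$ and clipping all entries to $[-L,L]$.

Let $I=[\tau,\tau+h]$ be a short block in the long block $J=[t_0,t_0+H]$. Given a path $x$, a template $P$ and $y\in\Lambda$, run the Euler scheme
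\begin{equation}\label{eq:euler}
 U^y_\tau=y,\qquad U^y_{t+\Delta}=U^y_t+P(t-t_0,U^y_t)\,\hat x_{t,t+\Delta}
\end{equation}
over the grid times of $I$. Let $v_{I,P}(x)$ be the vector that lists the constant $1$, the increments $x^i_{t,t+\Delta}$ within $I$, and the indicators $\mathbf 1\{[U^y_t]=z\}$ for all $y,z\in\Lambda$ and grid times $t\in I$. Our kernel is
\begin{equation}\label{eq:kernel}
 k_\delta(x,x')=\prod_{J\text{ long}}\ \sum_{P}\ \prod_{I\subset J\text{ short}}\big\langle v_{I,P}(x),v_{I,P}(x')\big\rangle^Q .
\end{equation}
It has the feature map $\Phi=\bigotimes_J\bigoplus_P\bigotimes_{I\subset J}v_{I,P}^{\otimes Q}$. We denote its RKHS by $\mch_\delta$.

\begin{theorem}\label{thm:approx}
Let $M_\delta=\exp(\delta^{-D-2\kappa})$. There is a constant $C$ such that the following holds for all small $\delta$.
\begin{enumerate}
\item[(i)] The dimension of $\Phi$, the number of operations needed to evaluate it, and $\|k_\delta(W,W)\|_2$ are at most $M_\delta$.
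\item[(ii)] For every $f\in\mcf$ there is $\tilde f\in\mch_\delta$ with $\|\tilde f\|_{\mch_\delta}\leq M_\delta$ and
\[
 \|f-\tilde f\|_2\leq CK^{-s}=C\delta^{s(s+D/2-\kappa)} .
\]
\end{enumerate}
\end{theorem}

\subsection{Finite-sample analysis}

\begin{theorem}\label{thm:upper}
Let $\gamma'<\gamma$, with $\gamma$ as in \eqref{eq:gamma}, and let $\kappa$ be sufficiently small. Let $\delta$ be the smallest power of $1/4$ with $\delta^{-D-3\kappa}\leq\log N$. Then ridge regression with the kernel $k_\delta$ and $\lambda=N^{-1/4}$ has oracle rate $(\log N)^{-\gamma'}$ on $\mcf$, and it takes $N^{1+o(1)}$ arithmetic operations. There is also a statistical query estimator with this oracle rate.
\end{theorem}

\begin{remark}
The kernel depends on $N$, $\gamma'$ and the parameters of the class. It is designed for the exponent, and we do not claim that it is practical at moderate sample sizes.
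\end{remark}

\subsection{Lower bounds for efficient estimators}

The next theorem shows that the exponent of Theorem~\ref{thm:upper} cannot be improved in either model of computation.

\begin{theorem}\label{thm:lower}
The following statements hold for statistical query estimators. Under Assumption~\ref{ass:lwe}, they also hold for polynomial-time estimators.
\begin{enumerate}
\item[(i)] No such estimator has rate $(\log N)^{-\gamma'}$ on $\Finh$ with $\gamma'>s(s+1)$.
\item[(ii)] No such estimator has oracle rate $(\log N)^{-\gamma'}$ on $\Fhom$ with $\gamma'>s(1+2s/D)$.
\item[(iii)] If $d'\geq2$, no such estimator has rate $(\log N)^{-\gamma'}$ on $\Fhom$ with $\gamma'>s(2s+1)$.
\end{enumerate}
If one assumes only that LWE cannot be solved in polynomial time, then the three statements hold for polynomial-time estimators with $(\log N)^{-\gamma'}$ replaced by $N^{-c}$, for any $c>0$.
\end{theorem}

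\begin{remark}
If $d\geq d'$, the hard equations in (i) and (ii) can be taken driftless and uniformly elliptic. All hard instances use a rapidly oscillating read-out $g$, so the theorem says nothing about the case where the whole state $Z_1$ is observed.
\end{remark}

\begin{remark}
We do not determine the critical exponent on $\Fhom$ when $f^*\in\Fhom$ is known to hold exactly. For $d'\geq2$, Theorem~\ref{thm:upper} and part (iii) place it between $s(1+2s/D)$ and $s(2s+1)$. For $d'=1$, our lower bound concerns oracle rates only.
\end{remark}

\subsection{Unrestricted estimators and the signature kernel}

The obstruction in Theorem~\ref{thm:lower} is computational, as the following standard entropy bound shows.

\begin{theorem}\label{thm:unrestricted}
Let $d_*=d'+2$ for $\Finh$ and $d_*=d'$ for $\Fhom$. For every $c<2s/(2s+d_*)$, least squares over a suitable finite subset of $\mcf$, depending on $N$, has oracle rate $N^{-c}$ on $\mcf$.
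\end{theorem}

Finally, we return to the estimator of \cite{BK26}. Its kernel is the Euclidean inner product of the full Stratonovich signatures of the time-augmented paths.

\begin{proposition}\label{prop:sig}
Let $A>0$, and let $f_N^\lambda$ be given by \eqref{eq:krr} with the signature kernel. There is $c>0$ such that, for every large $N$, some admissible law with $Y=f^*(W)$ and $f^*\in\Fhom$ satisfies
\[
 \inf_{\lambda\geq N^{-A}}\Erel[f_N^\lambda]\geq c(\log N)^{-s}\qquad\text{almost surely.}
\]
\end{proposition}

\appendix
\section{Proofs}\label{app}

Sections~\ref{app:approx} and~\ref{app:sample} prove the upper bounds. Sections~\ref{app:encodings}--\ref{app:hom} prove Theorem~\ref{thm:lower}, and Section~\ref{app:rest} proves the two comparison results. Constants $c,C>0$ may change from line to line. They may depend on the fixed parameters, such as $d,d',s,L,\kappa,m$, but not on $\delta$, $n$, $N$ or the equation. We take $\delta$ small and $n,N$ large without further mention.

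\subsection{Bounding the approximation error}\label{app:approx}

We first show that it suffices to approximate in one block at a time. Let $\Psi$ be a square-integrable random vector that depends only on the increments of $W$ in an interval $I$. We call $F\in L^2$ \emph{$(\varepsilon,R)$-representable by $\Psi$} if there is a random vector $\mathbf c$, depending only on the increments outside $I$, such that
\[
 \|F-\langle\mathbf c,\Psi\rangle\|_2\leq\varepsilon,\qquad\|\mathbf c\|_2\leq R .
\]
For $I=[0,1]$, the vector $\mathbf c$ is deterministic. The next lemma is a tensorization argument of Efron--Stein type, with ridge smoothers in place of conditional expectations.

\begin{lemma}\label{lem:tensor}
Let $\Psi_1,\dots,\Psi_n$ belong to consecutive intervals $I_1,\dots,I_n$. If $F$ is $(\varepsilon,R)$-representable by each $\Psi_i$, then it is $\big(2n\varepsilon,(R/\varepsilon)^n\|F\|_2\big)$-representable by $\Psi_1\otimes\dots\otimes\Psi_n$.
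\end{lemma}

\begin{proof}
By independence of increments, $L^2=L^2_{I_1}\otimes\dots\otimes L^2_{I_n}\otimes L^2_{\mathrm{out}}$. Let $E_i$ map a vector $\mathbf c$ to $\langle\mathbf c,\Psi_i\rangle\in L^2_{I_i}$. Put $\mu=(\varepsilon/R)^2$, $G_i=(E_i^*E_i+\mu)^{-1}E_i^*$ and $S_i=E_iG_i$. The singular value decomposition of $E_i$ gives
\[
 0\leq S_i\leq1,\qquad\|G_i\|\leq\mu^{-1/2},\qquad\|(1-S_i)E_i\|\leq\mu^{1/2}.
\]
These bounds persist when the operators are tensored with the identity on the other factors. Hence $\|F-S_iF\|_2\leq\varepsilon+\mu^{1/2}R=2\varepsilon$. Telescoping gives $\|F-S_1\cdots S_nF\|_2\leq2n\varepsilon$. Finally, $S_1\cdots S_nF=\langle\mathbf c,\bigotimes_i\Psi_i\rangle$ with $\mathbf c=(G_1\otimes\dots\otimes G_n\otimes1)F$, and $\|\mathbf c\|_2\leq\mu^{-n/2}\|F\|_2$.
\end{proof}

Let $f\in\mcf$ have coefficients $V^\circ$ and read-out $g^\circ$. Convolve them in space, on the scale $1/K$, with a smooth compactly supported function of integral one whose moments of orders $1,\dots,\lceil s\rceil$ vanish. The results $V,g$ are bounded by $C$, the field $V$ is $C$-Lipschitz in time, and
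\begin{equation}\label{eq:moll}
 |V-V^\circ|+|g-g^\circ|\leq CK^{-s},\qquad
 |\nabla_z^jV|+|\nabla^jg|\leq C_jK^{j-1}\quad(j\geq1).
\end{equation}
Let $Z^{t,z}$ solve the equation with coefficients $V$, started from $z$ at time $t$. Put $F_{t,z}=g(Z_1^{t,z})$ and $F=F_{0,0}$. By Gronwall's inequality,
\begin{equation}\label{eq:fF}
 \|f-F\|_2\leq CK^{-s}.
\end{equation}
Moreover, $z\mapsto F_{t,z}$ is a smooth map into $L^2$, and
\begin{equation}\label{eq:flow}
 \|\nabla_z^jF_{t,z}\|_2\leq C_jK^{j-1}\qquad(j\geq1).
\end{equation}
Indeed, all spatial derivatives of positive order of $KV(t,\cdot/K)$ and $Kg(\cdot/K)$ are bounded uniformly in $K$. The derivatives of a stochastic flow solve linear equations that involve only such derivatives of the coefficients \cite[Section 4.6]{Kun90}. So all their moments are bounded uniformly in $K$ for the rescaled equation, and scaling back gives \eqref{eq:flow}.

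The next lemma fixes a coarse description of the coefficients and expands polynomially around it. A similar division is used for holomorphic maps in \cite{CD16}.

\begin{lemma}\label{lem:local}
For every long block $J=[t_0,t_0+H]$ and every $z_0\in\R^{d'}$ there is a template $P$ such that $F_{t_0,z_0}$ is $(\delta^{\kappa m},\delta^{-C})$-representable by $v_{I,P}^{\otimes Q}$ for every short block $I\subset J$.
\end{lemma}

\begin{proof}
Shift time and space so that $t_0=0$ and $z_0=0$, and write $Z=Z^{0,0}$. In this proof, $X=O(\varepsilon)$ means $\|X\|_p\leq C_p\varepsilon$ for every $p<\infty$, uniformly in the time argument.

\textbf{Step 1: choice of the template.} We claim that there is $\Gamma\subset\Lambda$ with $|\Gamma|\leq3\delta^{D-2-\kappa}$ and
\begin{equation}\label{eq:cover}
 \dist(Z_t,\Gamma)=O(\delta),\qquad 0\leq t\leq H .
\end{equation}
If $D=2$, then $H=\delta^2$ and we take $\Gamma=\{0\}$. If $D=1$, take $\Gamma=\{[j\delta]:j\in\Z,\ |j|\leq\delta^{-1-\kappa}\}$. This works because $Z_t=O(1)$, so that $(|Z_t|-\delta^{-\kappa})_+=O(\delta)$.

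If $D=3/2$, then $d=1$ and $H=\delta$. Let $\phi'=V_1(\phi)$ with $\phi(0)=0$. By It\^o's formula, $\phi(W_t)$ solves an equation with diffusion coefficient $V_1$ and bounded drift. Gronwall's inequality gives $Z_t-\phi(W_t)=O(\delta)$ for $t\le H$. Since $\phi$ is Lipschitz and $W_t=O(\delta^{1/2})$, we may take $\Gamma=\{[\phi(j\delta)]:j\in\Z,\ |j|\leq\delta^{-1/2-\kappa}\}$.

For $y\in\Gamma$, take the Taylor polynomial of $V^\circ$ at $(0,y)$ and round its coefficients towards zero to multiples of $\eta$. This defines $P$. We have $\eta\le\delta^s$ and $K^{-s}\leq\delta^s$. Also, either $H^{1/2}=\delta$ or $V^\circ$ is independent of time. Therefore
\begin{equation}\label{eq:template}
 |V(t,z)-P(t,z)|\leq C\min\big\{1,(\delta+\dist(z,\Gamma))^s\big\},\qquad 0\le t\leq H .
\end{equation}

\textbf{Step 2: a reference trajectory.} Fix $I=[\tau,\tau+h]\subset J$. From now on $r$ and $t$ are grid times in $I$. Since $V$ is bounded and Lipschitz,
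\begin{equation}\label{eq:disc}
 Z_t=Z_\tau+\sum_{\tau\leq r<t}V(r,Z_r)\widehat W_{r,r+\Delta}+O(\Delta^{1/2}),\qquad\Delta^{1/2}\leq\eta\delta^{\kappa m}.
\end{equation}
For adapted $X_r$ and $p\geq2$, the Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{eq:bdg}
 \Big\|\sum_{\tau\leq r<t}X_r\widehat W_{r,r+\Delta}\Big\|_p^2\leq C_p\Delta\sum_{\tau\leq r<t}\|X_r\|_p^2\leq C_p\,h\max_r\|X_r\|_p^2 .
\end{equation}
Let $U$ be the scheme \eqref{eq:euler} started from $y=[Z_\tau]$. Then $Z_\tau-U_\tau=O(\eta)$. By \eqref{eq:template},
\[
 |V(r,Z_r)-P(r,U_r)|\leq C|Z_r-U_r|+C(\delta+\dist(Z_r,\Gamma))^s .
\]
The last term is $O(\delta^s)$ by \eqref{eq:cover}, and $h^{1/2}\delta^s=\eta$. Thus \eqref{eq:disc}, \eqref{eq:bdg} and the discrete Gronwall inequality give $Z_t-U_t=O(\eta)$. With $\bar Z_t=[U_t]$, we obtain
\[
 R_t:=Z_t-\bar Z_t=O(\eta).
\]

\textbf{Step 3: polynomial corrections.} Set $R^0=0$ and
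\[
 R^{j+1}_t=Z_\tau-\bar Z_t+\sum_{\tau\leq r<t}\ \sum_{|\alpha|\leq m}\frac{(R^j_r)^\alpha}{\alpha!}\,\partial_z^\alpha V(r,\bar Z_r)\,\widehat W_{r,r+\Delta}.
\]
We claim that $R-R^j=O(\eta\delta^{\kappa j})$ for $0\leq j\leq m$. The case $j=0$ is Step 2. Suppose that the claim holds for some $j<m$, so that $R^j=O(\eta)$. By \eqref{eq:moll}, the Taylor polynomial in the last display differs from $V(r,Z_r)$ by at most
\[
 C|R_r-R^j_r|+CK^m|R^j_r|^{m+1}=O(\eta\delta^{\kappa j}),
\]
where we used $K\eta=\delta^\kappa$. Since $h^{1/2}\leq\delta^\kappa$, the claim for $j+1$ follows from \eqref{eq:disc} and \eqref{eq:bdg}.

\textbf{Step 4: the terminal value.} Let $t=\tau+h$. By the flow property, $F_{0,0}$ equals $F_{t,z}$ evaluated at $z=Z_t$. The family $(F_{t,z})_z$ depends only on increments after time $t$. Condition on the path up to time $t$, and apply Taylor's formula in $L^2$ together with \eqref{eq:flow}. For
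\[
 \widetilde F=\sum_{|\alpha|\leq m}\frac{(R^m_t)^\alpha}{\alpha!}\,\partial_z^\alpha F_{t,z}\Big|_{z=\bar Z_t},
\]
this gives
\[
 \|F_{0,0}-\widetilde F\|_2\leq C\|R_t-R_t^m\|_2+CK^m\big\||R_t^m|^{m+1}\big\|_2\leq C\eta\delta^{\kappa m}\leq\delta^{\kappa m}.
\]

It remains to identify the form of $\widetilde F$. For any function $\varphi$ on $\Lambda$,
\[
 \varphi(\bar Z_r)=\sum_{y,z\in\Lambda}\mathbf 1\{[Z_\tau]=y\}\,\varphi(z)\,\mathbf 1\{[U^y_r]=z\}
\]
is linear in $v_{I,P}$, with coefficients determined by $Z_\tau$. By induction, $R^j_t$ is a polynomial in $v_{I,P}$ of degree at most $(m+2)^j$. Its coefficients are functions of $Z_\tau$, and their absolute values sum to at most $\delta^{-C}(1+|Z_\tau|)^C$. Hence $\widetilde F$ is a polynomial in $v_{I,P}$ of degree at most $Q$. Its coefficients depend only on increments outside $I$ and have total $L^2$-norm at most $\delta^{-C}$. As $v_{I,P}$ contains the constant $1$, every monomial of degree at most $Q$ is a coordinate of $v_{I,P}^{\otimes Q}$.
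\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
(i) There are at most $\exp(C\delta^{D-2-\kappa}\log(1/\delta))$ templates. For each $I$ and $P$, the dimension, the evaluation cost and the $L^4$-norm of $v_{I,P}^{\otimes Q}$ are at most $\delta^{-C}$. There are $1/H=\delta^{2-2D}$ long blocks and $1/h=\delta^{-D}$ short blocks, and distinct blocks are independent. So all three quantities are bounded by $\exp(C\delta^{-D-\kappa}\log(1/\delta))\leq M_\delta$.

(ii) Fix a long block $J=[t_0,t_0+H]$, and put $\Phi_J=\bigoplus_P\bigotimes_{I\subset J}v_{I,P}^{\otimes Q}$ and $\varepsilon=2(H/h)\delta^{\kappa m}$. By Lemmas~\ref{lem:tensor} and~\ref{lem:local}, every $F_{t_0,z_0}$ is $(\varepsilon,\delta^{-CH/h})$-representable by $\Phi_J$. The coefficient vector constructed in Lemma~\ref{lem:tensor} depends only on increments after $J$.

By \eqref{eq:flow}, the map $z_0\mapsto F_{t_0,z_0}\in L^2$ is Lipschitz. After doubling $\varepsilon$, we may therefore take this vector piecewise constant in $z_0$. Now substitute $z_0=Z^{0,0}_{t_0}$, which depends only on increments before $J$. It follows that $F$ is $(2\varepsilon,\delta^{-CH/h})$-representable by $\Phi_J$.

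Apply Lemma~\ref{lem:tensor} once more, now to the $1/H$ long blocks. This gives a deterministic $\mathbf c$ with $|\mathbf c|\leq\delta^{-C/h}\leq M_\delta$ and
\[
 \|F-\langle\mathbf c,\Phi\rangle\|_2\leq8\delta^{\kappa m}/h\leq8\delta^{s(s+1)}\leq8K^{-s}.
\]
Together with \eqref{eq:fF}, this proves the claim.
\end{proof}

\subsection{Bounding the finite-sample error}\label{app:sample}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $k,\mch,M$ for $k_\delta,\mch_\delta,M_\delta$, and $k_x=k(x,\cdot)$. The choice of $\delta$ gives $M=N^{o(1)}$. Let $f^\lambda$ minimize $\|Y-f(W)\|_2^2+\lambda\|f\|_\mch^2$. Comparing it with $0$ and with the functions from Theorem~\ref{thm:approx}, we find
\begin{equation}\label{eq:bias}
 \|f^\lambda\|_\mch^2\leq L^2/\lambda,\qquad
 \Erel[f^\lambda]\leq2\inf_{f\in\mcf}\Erel[f]+CK^{-2s}+\lambda M^2 .
\end{equation}
For the sampling error we use a standard identity, see \cite{SZ07}. Let $\mathcal T_N=\frac1N\sum_ik_{W^{(i)}}\otimes k_{W^{(i)}}$ and $\zeta_i=(Y_i-f^\lambda(W^{(i)}))k_{W^{(i)}}$. The normal equations give $\E\zeta_i=\lambda f^\lambda$ and
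\[
 f_N^\lambda-f^\lambda=(\mathcal T_N+\lambda)^{-1}\frac1N\sum_{i=1}^N(\zeta_i-\E\zeta_i).
\]
We have $\E\|\zeta_i\|_\mch^2\leq2L^2M+2\|f^\lambda\|_\mch^2M^2\leq4L^2M^2/\lambda$. Also, $\|f\|_2^2\leq M\|f\|_\mch^2$ for all $f\in\mch$. Hence
\[
 \E\|f_N^\lambda-f^\lambda\|_2^2\leq\frac{4L^2M^3}{\lambda^3N}=N^{-1/4+o(1)} .
\]
In \eqref{eq:bias}, $\lambda M^2=N^{-1/4+o(1)}$ and
\[
 K^{-2s}\leq C(\log N)^{-s(2s+D-2\kappa)/(D+3\kappa)} .
\]
The exponent tends to $\gamma$ as $\kappa\to0$, which proves the oracle rate. Solving the normal equations in the feature space takes $NM^{O(1)}=N^{1+o(1)}$ operations.

For the last claim, note that $f^\lambda=\langle(\Sigma+\lambda)^{-1}\E[Y\Phi],\Phi\rangle$, where $\Sigma=\E[\Phi\Phi^\top]$ does not depend on $\nu$. Clip each coordinate of $Y\Phi$ at $\pm N^{1/4}$, rescale it to $[-1,1]$, and query its mean with tolerance $N^{-1/2}$. These at most $M$ queries determine each coordinate of $\E[Y\Phi]$ up to $(1+L^2M)N^{-1/4}$. Since $\|\Sigma^{1/2}(\Sigma+\lambda)^{-1}\|\leq\lambda^{-1/2}$, they determine $f^\lambda$ up to $N^{-1/8+o(1)}$ in $L^2$. Now \eqref{eq:bias} applies.
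\end{proof}

\subsection{From encodings to lower bounds}\label{app:encodings}

In Sections~\ref{app:encodings}--\ref{app:hom}, the parameters $\delta$ and $K$ are chosen anew, as functions of $n$.

\begin{definition}\label{def:enc}
An \emph{encoding into $\mcf$ with amplitude $\varepsilon=\varepsilon_n\in(0,1]$} consists of a number $K=K_n$ and a randomized procedure that receives $a\in\G^n$ and either rejects it or returns a path $W$. It takes time polynomial in $n$ and in the total length of the requests for path values. To an accepted sample $(a,b)$ we attach the response
\begin{equation}\label{eq:label}
 Y=\varepsilon\cos\big(2\pi(KW^1_1+b)\big).
\end{equation}
We require the following.
\begin{enumerate}
\item[(a)] A uniform $a$ is accepted with probability at least $1/2$, and given acceptance, $W$ is a Brownian motion.
\item[(b)] There are $f_\theta\in\mcf$ such that $\|Y-f_\theta(W)\|_2=o(\varepsilon)$ for accepted samples from $\mathsf L_\theta$, uniformly in $\theta$.
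\end{enumerate}
The encoding is \emph{exact} if in addition $\E[Y\mid W]=f_\theta(W)$ for these samples.
\end{definition}

\begin{lemma}\label{lem:reduction}
Suppose that there is an encoding into $\mcf$ with $\varepsilon_n^2\geq n^{-\gamma_0}$ for large $n$, and let $\gamma'>\gamma_0$. Then no statistical query estimator has oracle rate $(\log N)^{-\gamma'}$ on $\mcf$. A polynomial-time estimator with this oracle rate contradicts Assumption~\ref{ass:lwe}. One with oracle rate $N^{-c}$ yields a polynomial-time algorithm for LWE. If the encoding is exact, ``oracle rate'' may be replaced by ``rate''.
\end{lemma}

\begin{proof}
Choose $c_0>0$ with $(1-2c_0)\gamma'>\gamma_0$, and let $N=\lceil\exp(n^{1-2c_0})\rceil$. For the rate $N^{-c}$, let $N$ instead be a large power of $n$. In both cases the rate is $o(\varepsilon^2)$.

Let $\nu_\theta$ be the law of $(W,Y)$ under $\mathsf L_\theta$. It is admissible, and $\|f^*-f_\theta\|_2=o(\varepsilon)$ by (b) and Jensen's inequality. So an estimator as in the statement satisfies $\E|\hat f_N(W)-Y|^2=o(\varepsilon^2)$ on a fresh sample from $\nu_\theta$. Thus the event
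\begin{equation}\label{eq:test}
 |\hat f_N(W)-Y|\leq\varepsilon/10
\end{equation}
has probability $1-o(1)$, uniformly in $\theta$. Under $\mathsf U$, the variable $Y/\varepsilon$ is the cosine of a uniform angle independent of $\hat f_N(W)$. The probability of \eqref{eq:test} is then at most $\arccos(4/5)/\pi<1/4$.

\textbf{Polynomial time.} Draw $4(N+1)$ samples. With probability $1-o(1)$, at least $N+1$ are accepted. Train on $N$ of them and test \eqref{eq:test} on one more. This solves LWE in time $(nN)^{O(1)}$. That is at most $\exp(n^{1-c_0})$ for the first choice of $N$, and polynomial for the second.

\textbf{Statistical queries.} We use the Fourier argument of \cite{BFJKMR94}. For a query $\varphi$, property (a) gives $\E_{\nu_\theta}\varphi=\E_{\mathsf L_\theta}\Upsilon$, where $\Upsilon(a,b)$ does not depend on $\theta$ and $|\Upsilon|\leq2$. Let $\widehat\Upsilon$ be its Fourier transform, a function on $(\Z/q\Z)^n\times\Z$. Expanding the density of $\mathsf L_\theta$ with respect to $\mathsf U$ gives
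\[
 \E_{\mathsf L_\theta}\Upsilon-\E_{\mathsf U}\Upsilon=\sum_{j\neq0}e^{-2\pi^2j^2/n^2}\,\widehat\Upsilon(-j\theta,j).
\]
The terms with $q\mid j$ contribute at most $Ce^{-n^4}$. As $q$ is prime, the remaining frequencies $(-j\theta,j)$ are distinct for distinct pairs $(\theta,j)$. By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{equation}\label{eq:parseval}
 \sum_\theta|\E_{\mathsf L_\theta}\Upsilon-\E_{\mathsf U}\Upsilon|^2\leq Cn .
\end{equation}
Fix the internal randomness of the estimator, and answer each query by $\E_{\mathsf U}\Upsilon$. Append the indicator of \eqref{eq:test} as a last query. By \eqref{eq:parseval}, all these answers are within the tolerance for all but $CnN^{3A}=o(2^n)$ secrets. Now let $\theta$ be uniform, and give the answer $\E_{\mathsf U}\Upsilon$ whenever it is permitted. Then \eqref{eq:test} has probability at most $1/4+o(1)$, a contradiction.
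\end{proof}

\subsection{An exact encoding}\label{app:exact}

\begin{lemma}\label{lem:exact}
There is an exact encoding into $\Finh$ with $\varepsilon_n^2=n^{-s(s+1)-o(1)}$. If $d'\geq2$, there is an exact encoding into $\Fhom$ with $\varepsilon_n^2=n^{-s(2s+1)-o(1)}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the equations.} Fix an explicit $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, and let $\psi_i(t)=\psi(nt-i+1)$ for $1\le i\le n$. Put $\sigma_\theta=\beta\sum_i\theta_i\psi_i$, where $\beta=cn^{-s/2}$ for $\Finh$ and $\beta=cn^{-s}$ for $\Fhom$. Consider
\[
 \dd Z^1_t=(1+\sigma_\theta(t))\,\dd W^1_t .
\]
For $\Fhom$, add the coordinate $\dd Z^2_t=\dd t$ and write $\sigma_\theta(Z^2_t)$ in place of $\sigma_\theta(t)$. Any other coordinates get constant coefficients. Let
\[
 K=\sqrt{n\log n}/\beta,\qquad\varepsilon=cK^{-s},\qquad g(z)=\varepsilon\cos(2\pi Kz^1).
\]
For small $c$, the coefficients and $g$ are $(s,L)$-smooth, and $\varepsilon$ has the stated size. The variables $\xi_i=K\beta\int\psi_i\,\dd W^1$ are independent with law $\mathcal N(0,\log n)$, and
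\[
 KZ^1_1=KW^1_1+\langle\theta,\xi\rangle .
\]

\textbf{Step 2: rounding without bias.} Let $\rho=\cos(\pi/q)$. For $u\in\R/\Z$, the ray through $e^{2\pi\ii u}$ leaves the polygon spanned by the $q$-th roots of unity at a point of modulus at least $\rho$. That point is a convex combination of two adjacent roots. Mixing this combination with the uniform law gives a probability vector $p(\cdot\mid u)$ on $\G$ with
\begin{equation}\label{eq:round}
 \sum_{y\in\G}p(y\mid u)e^{2\pi\ii y}=\rho\,e^{2\pi\ii u}.
\end{equation}
The construction commutes with translations by $\G$, so $\int p(y\mid u)\,\dd u=1/q$ for every $y$.

\textbf{Step 3: the procedure.} Given $a$, draw the $u_i$ independently with densities $q\,p(a_i\mid\cdot)$. If $a$ is uniform, then $u$ is uniform, and given $u$ the $a_i$ are independent with laws $p(\cdot\mid u_i)$.

Let $\omega$ be the density of $\mathcal N(0,\log n)$ modulo $1$. Its Fourier series shows that $\omega\leq1+3n^{-2\pi^2}$, so $\prod_i\omega(u_i)\leq2$. Accept with probability $\frac12\prod_i\omega(u_i)$. Then draw $\xi_i$ from $\mathcal N(0,\log n)$ conditioned on $\xi_i=u_i$ modulo $1$, and draw $W$ from its Gaussian conditional law given $\xi$. Property (a) follows.

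Under $\mathsf L_\theta$, equation \eqref{eq:round} gives
\[
 \E[e^{2\pi\ii b}\mid W]=\rho_\theta\,e^{2\pi\ii\langle\theta,\xi\rangle},\qquad
 \rho_\theta=e^{-2\pi^2/n^2}\rho^{\sum_i\theta_i}.
\]
Here $0<\rho_\theta\leq1$, and $\rho_\theta\to1$ uniformly in $\theta$. Hence $\E[Y\mid W]=\rho_\theta g(Z_1)=:f_\theta(W)$ belongs to the class, and $\|Y-f_\theta(W)\|_2^2\leq\varepsilon^2(1-\rho_\theta^2)=o(\varepsilon^2)$.
\end{proof}

\subsection{An encoding for time-homogeneous equations}\label{app:hom}

We now attach the bits of the secret to cells in space. The coefficient of each bit is then a stochastic integral over the visits of the path to its cells. We steer these integrals, modulo one, without changing the law of the path.

\begin{lemma}\label{lem:hom}
For every $\kappa\in(0,1/4)$ there is an encoding into $\Fhom$ with
\[
 \varepsilon_n^2\geq c\,n^{-s(2s+D+2\kappa)/(D-2\kappa)} .
\]
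\end{lemma}

\begin{proof}
\textbf{Step 1: cells and colors.} For a power $\delta$ of $1/4$, let $B_u=W_{\delta^2u}/\delta$, $0\leq u\leq\delta^{-2}$. Define a process $\Xi$ and integers $r,w$ as follows.
\[
\begin{array}{c|ccc}
 D & \Xi_u & r & w\\\hline
 1 & B^1_u & 1 & \lceil\delta^{\kappa-1}\rceil\\
 3/2 & (B^1_u,\delta u) & 1 & \lceil\delta^{\kappa-1/2}\rceil\\
 2 & (B^1_u,B^2_u) & 2 & \lceil\delta^{\kappa-1}\rceil
\end{array}
\]
Thus $r$ is the number of Brownian coordinates of $\Xi$. The \emph{cells} are the unit cubes with integer lower corners $k$ in the state space of $\Xi$. For $D=3/2$ we keep only those with $0\leq k_2<1/\delta$. The \emph{color} of a cell is $k$ with its first $r$ coordinates reduced modulo $w$.

The number of colors is of order $\delta^{-D+r\kappa}$. Take the largest $\delta$ for which there are at least $n$ colors, and number $n$ of them by $1,\dots,n$. Then $n$ is of order $\delta^{-D+r\kappa}$.

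\textbf{Step 2: the equations.} Fix an explicit smooth $\psi$, compactly supported in the open unit cube, with $\psi(x)=x_1^2$ whenever all coordinates of $x$ lie in $[1/4,3/4]$. Let $\psi_i$ be the sum of $\psi(\cdot-k)$ over the cells of color $i$. Put
\[
 \sigma_\theta(z)=c_1\delta^s\sum_{i=1}^n\theta_i\psi_i(z/\delta),
\]
a function of the first $\min(d',2)$ coordinates of $z$. Consider
\[
 \dd Z^1=(1+\sigma_\theta(Z))\,\dd W^1,
\]
with $\dd Z^2=\dd t$ if $D=3/2$ and $\dd Z^2=\dd W^2$ if $D=2$. Any other coordinates get constant coefficients. Set
\[
 \beta=w^{r/2-1}\leq1,\qquad K=\frac{\beta}{c_1\delta^{s+1}},\qquad\varepsilon=c_1K^{-s},\qquad g(z)=\varepsilon\cos(2\pi Kz^1).
\]
For small $c_1$, the map $f_\theta(W)=g(Z_1)$ belongs to $\Fhom$. In all three cases $K\leq C\delta^{-s-D/2-\kappa}$, which gives the bound on $\varepsilon$.

By It\^o's isometry, $\|Z^1_t-W^1_t\|_2\leq C\delta^s$. The function $\sigma_\theta$ is $C\delta^{s-1}$-Lipschitz. So replacing $Z^1$ by $W^1$ inside $\sigma_\theta$ changes $\int\sigma_\theta(Z)\,\dd W^1$ by at most $C\delta^{2s-1}$ in $L^2$. With
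\[
 A_i(B)=\beta\int_0^{\delta^{-2}}\psi_i(\Xi_u)\,\dd B^1_u,
\]
we obtain
\begin{equation}\label{eq:phase}
 \big\|KZ^1_1-KW^1_1-\langle\theta,A(B)\rangle\big\|_2\leq CK\delta^{2s-1}\leq C\delta^{s-2}\to0 .
\end{equation}
It therefore suffices to turn a uniform $a$, in polynomial time, into a Brownian motion $B$ such that
\begin{equation}\label{eq:goal}
 \sum_{i=1}^n\dist\big(A_i(B)-a_i,\Z\big)\to0\quad\text{in probability}.
\end{equation}
Indeed, by \eqref{eq:phase} and \eqref{eq:goal}, the difference $KZ^1_1-KW^1_1-b$ tends to zero modulo $1$ in probability, uniformly in $\theta$. This gives property (b).

\textbf{Step 3: free steps.} On each step $[j,j+1]$ write
\[
 B^1_{j+u}=\widetilde B_{j+u}+\zeta_j\min(u,1-u),\qquad\zeta_j=2B^1_{j+1/2}-B^1_j-B^1_{j+1}.
\]
By L\'evy's construction, the $\zeta_j$ are independent standard Gaussians, independent of $\widetilde B$ and of the other coordinates of $B$. Let $\widetilde\Xi$ be $\Xi$ with $B^1$ replaced by $\widetilde B$.

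Fix a dyadic mesh of width about $n^{-C_1}$, with $C_1$ large. Call step $j$ \emph{free of color $i$} if $|\zeta_j|\leq1/8$ and there is a cell $k$ of color $i$ such that all coordinates of $\widetilde\Xi-k$ lie in $[3/8,5/8]$ at all mesh points of the step. We claim that, with probability $1-o(1)$, every color has at least
\[
 \ell=\lceil\delta^{-\kappa}\beta^{-2}\rceil
\]
free steps.

Fix a color. If $D=3/2$, restrict attention to the $1/(4\delta)$ consecutive steps on which $\delta u-k_2\in[3/8,5/8]$. In all cases the available steps contain at least $c\delta^{-2\kappa}$ disjoint epochs of $2w^2$ steps. Condition on the path before an epoch, and let $S$ count the free steps of the given color in its second half.

Consider the transition density of Brownian motion on $(\R/w\Z)^r$ at time $u$. It is at most $Cu^{-r/2}$ for $1\leq u\leq2w^2$, and at least $cw^{-r}$ for $w^2\leq u\leq2w^2$. A step can be free of our color only if it starts in a cell of that color. It is free with conditional probability at least $c$ if the Brownian coordinates start within $1/16$ of the center of such a cell. Therefore
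\[
 \E S\geq cw^{2-r},\qquad
 \E S^2\leq Cw^{2-r}\Big(1+\sum_{u=1}^{w^2}u^{-r/2}\Big)\leq Cw^{2(2-r)}\log w .
\]
By the Paley--Zygmund inequality, $S\geq cw^{2-r}=c\beta^{-2}$ with conditional probability at least $c/\log w$. The number of such epochs thus dominates a binomial variable of mean at least $c\delta^{-2\kappa}/\log w$, while $C\delta^{-\kappa}$ of them suffice. By Chernoff's bound, the color has too few free steps with probability at most $\exp(-\delta^{-\kappa})$. A union bound proves the claim.

\textbf{Step 4: the procedure.} Draw a Brownian motion $B'$ on the mesh, with coefficients $\zeta_j'$. Values between mesh points are filled in by Brownian bridges when they are requested. If some color has fewer than $\ell$ free steps, return $B=B'$.

Otherwise let $J_i$ consist of the first $\ell$ free steps of color $i$, and let $\widetilde A_i$ be the left Riemann sum of $A_i(B')$ on the mesh. Let $\mu$ be the standard Gaussian law conditioned on $[-1/8,1/8]$. For each $i$, independently, proceed as follows.
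\begin{enumerate}
\item Draw $T=n^4q$ independent candidates $(\zeta_j)_{j\in J_i}$ from $\mu^{\otimes\ell}$. The \emph{value} of a candidate is the point of $\G$ nearest to
\begin{equation}\label{eq:value}
 \widetilde A_i-\frac\beta4\sum_{j\in J_i}(\zeta_j-\zeta_j')\pmod 1 .
\end{equation}
Let $\hat\pi_i$ be the empirical law of the values.
\item Use a maximal coupling of the uniform law on $\G$ with $\hat\pi_i$ to turn $a_i$ into an element $a_i'\in\G$.
\item Select uniformly one of the candidates with value $a_i'$, and replace $(\zeta_j')_{j\in J_i}$ by it.
\end{enumerate}
Return the resulting path $B$. The procedure takes polynomial time and never rejects.

Suppose that $a$ is uniform. Given $B'$ and all candidates, the $a_i'$ are independent with laws $\hat\pi_i$. So the indices of the selected candidates are independent and uniform on $\{1,\dots,T\}$. Hence, given $B'$, the new coefficients are independent with law $\mu$.

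The sets $J_i$ are determined by $\widetilde B'$, the other coordinates of $B'$, and the indicators $\mathbf 1\{|\zeta_j'|\leq1/8\}$. Given these data and the coefficients that are kept, the replaced coefficients were also independent with law $\mu$. Thus $B$ has the same law as $B'$, which is property (a).

\textbf{Step 5: accuracy.} The characteristic function $\chi$ of $\mu$ satisfies $|\chi(t)|\leq(1+ct^2)^{-1/2}$. Indeed, $\mu$ has positive variance, $|\chi(t)|<1$ for $t\neq0$, and $|\chi(t)|\leq C/|t|$. So, given $B'$, the $j$-th Fourier coefficient of the law of \eqref{eq:value} has modulus at most
\[
 (1+c\beta^2j^2)^{-\ell/2}\leq(1+cj^2)^{-\delta^{-\kappa}/2},
\]
where we used Bernoulli's inequality and $\beta\leq1$. The sum over $j\neq0$ is at most $n^{-2}$. Hence the law of a value is within $n^{-2}$ of the uniform law on $\G$ in total variation. Its expected distance from $\hat\pi_i$ is at most $\sqrt{q/T}=n^{-2}$. Consequently $a_i'=a_i$ for all $i$, except with probability at most $2/n$.

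For large $C_1$, It\^o's isometry gives $\sum_i\|\widetilde A_i-A_i(B')\|_2\to0$. Also, with probability $1-o(1)$, no coordinate of $B'$ oscillates by more than $1/32$ between neighboring mesh points. On this event, all coordinates of $\Xi-k$ stay in $[1/4,3/4]$ throughout each modified step, both before and after the modification. On such a step of color $i$, the integrals for all other colors vanish, and It\^o's formula gives
\[
 \int_j^{j+1}\psi_i(\Xi_u)\,\dd B^1_u=\frac{(B^1_{j+1}-k_1)^3-(B^1_j-k_1)^3}{3}-\int_j^{j+1}(B^1_u-k_1)\,\dd u .
\]
The modification keeps the endpoints of the step, and $\int_0^1\min(u,1-u)\,\dd u=1/4$. On all other steps the two paths agree, and so do their It\^o integrals. Therefore
\[
 A_i(B)=A_i(B')-\frac\beta4\sum_{j\in J_i}(\zeta_j-\zeta_j') .
\]
With probability $1-o(1)$, the sum in \eqref{eq:goal} is thus at most $n/q+\sum_i|\widetilde A_i-A_i(B')|$. This proves \eqref{eq:goal}.
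\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Parts (i) and (iii) follow from Lemmas~\ref{lem:reduction} and~\ref{lem:exact}. For (ii), choose $\kappa$ so small that $s(2s+D+2\kappa)/(D-2\kappa)<\gamma'$, and combine Lemmas~\ref{lem:reduction} and~\ref{lem:hom}. The same lemmas give the statement on polynomial rates.
\end{proof}

\subsection{Proofs of the comparison results}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:unrestricted}]
For small $\delta$, cover the box $[-\log(1/\delta),\log(1/\delta)]^{d'}$ by a grid of width $\delta$. For $\Finh$, also cover $[0,1]$ by a grid of width $\delta^2$. Record the Taylor coefficients of $V$ and $g$ at the grid points to accuracy $\delta^s$. Two pairs $(V,g)$ with the same record differ by at most $C\delta^s$ on the box.

As the coefficients are bounded, a solution leaves the box with probability at most $C\exp(-c\log^2(1/\delta))$. By Gronwall's inequality, the two It\^o maps differ by at most $C\delta^s$ in $L^2$. Choosing one map for each record gives a $C\delta^s$-net $\mathcal G\subset\mcf$ with $\log|\mathcal G|\leq\delta^{-d_*-o(1)}$.

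For responses bounded by $L$ and a finite class of functions bounded by $L$, the least squares estimator satisfies
\[
 \E\,\Erel[\hat f_N]\leq2\min_{f\in\mathcal G}\Erel[f]+CL^2\,\frac{1+\log|\mathcal G|}{N},
\]
see \cite[Theorem 7.1]{GKKW02}. Now take $\delta=N^{-1/(2s+d_*)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sig}]
Comparison with $f=0$ in \eqref{eq:krr} gives $\|f^\lambda_N\|_\mch\leq LN^{A/2}$. The $j$-th level of the signature of $\widehat W$ has second moment at most $C^j/j!$. This follows from the shuffle identity and Fawcett's formula, see the kernel moment computation in \cite{BK26}.

Let $j_0=\lceil\log N\rceil$. By the Cauchy--Schwarz inequality, the levels above $j_0$ contribute at most $CN^{A/2}(C^{j_0}/j_0!)^{1/2}\leq1/N$ to $f_N^\lambda$ in $L^2$. The remaining part lies in the sum of the Wiener chaoses of order at most $j_0$.

Take $K^2=2j_0$ and $f^*(W)=cK^{-s}\cos(KW^1_1)$, which belongs to $\Fhom$. The component of $\cos(KW^1_1)$ in the $j$-th chaos has squared norm $e^{-K^2}K^{2j}/j!$ for even $j$, and it vanishes for odd $j$. As $N\to\infty$, the sum of these numbers tends to $1/2$, while their sum over $j\leq j_0$ tends to $0$. Hence $\|f_N^\lambda-f^*\|_2\geq cK^{-s}-1/N$, and the claim follows.
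\end{proof}

\end{document}
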